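# Thompson Sampling: A Finite Time Complete Class Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling is known to be asymptotically optimal among consistent bandit policies. We compare it with arbitrary policies, at a finite horizon. Given any two-armed policy, we show that there is a prior under which the regret of Thompson Sampling is at most $1+\epsilon$ times the regret of that policy, plus $10\delta^{-1}\ln(13/\epsilon)$, simultaneously on all instances with gap at least $\delta$. This holds for every totally bounded model of rewards in $[0,1]$, and the order of the additive term is optimal. With $K$ arms, Thompson Sampling matches in the same way any collection of two-armed policies played against the best arm.

## 1 Introduction

An instance of the stochastic bandit problem is a vector $\theta=(\nu_1,\dots,\nu_K)$ of distributions on $[0,1]$. Write $\mu_a(\theta)$ for their means, $\mu^*(\theta)$ for the largest mean, and $\Delta_a(\theta)=\mu^*(\theta)-\mu_a(\theta)$ for the gaps. In round $t$ a policy $\pi$ draws an arm $A_t$ and observes a reward with law $\nu_{A_t}$. If $N_{a,t}$ counts the draws of arm $a$ in the first $t$ rounds, the regret is
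$$\mathcal R^\pi(T,\theta)=\sum_a\Delta_a(\theta)\,\mathbb E_\theta[N_{a,T}].$$
Thompson Sampling [17] with prior $\Pi$, written $\mathrm{TS}(\Pi)$, samples an instance from the posterior in each round and draws its best arm.

For Bernoulli rewards and the uniform prior, Kaufmann, Korda and Munos [6] proved
$$\mathcal R^{\mathrm{TS}}(T,\theta)\le(1+\epsilon)\sum_{a:\Delta_a>0}\frac{\Delta_a(\ln T+\ln\ln T)}{\mathrm{kl}(\mu_a,\mu^*)}+C(\epsilon,\theta),\tag{1}$$
where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. This matches the lower bound of Lai and Robbins [9]. Another proof was given in [1]. The result has since been carried over to one-parameter exponential families [7], Gaussians of unknown variance [5] and bounded rewards [13].

These theorems only compare Thompson Sampling with policies whose regret is $o(T^\alpha)$ on every instance, for every $\alpha>0$, and only in the limit. Many useful policies escape this comparison. A policy may be tuned to the horizon, favour a standard treatment (see [10]), or exploit a suspected relation between the arms. It may go far below the Lai–Robbins bound on some instances and pay for this on others.

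Statistical decision theory has a notion of optimality that excludes no competitor. A family of procedures is *essentially complete* if every procedure is matched, at all parameter values at once, by a member of the family. Wald [18] showed that Bayes procedures and their limits have this property. In a bandit problem, however, a Bayes procedure solves a dynamic program, whereas Thompson Sampling does no planning. We ask whether Thompson Sampling, as its prior varies, is nevertheless complete.

The closest earlier results concern the number of *mistakes*, that is, draws of suboptimal arms, averaged over the prior. Guha and Munagala [4] showed that two-armed Thompson Sampling makes at most twice as many as any policy, and that the factor 2 is sharp. Sellke and Valiant [16] extended this to any number of independent arms. On the frequentist side, Bubeck and Liu [2] found priors giving bounded regret in a particular structured model, and Xu and Zeevi [19] obtain worst-case guarantees from beliefs that are redesigned in each round.

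**Contributions.** Call a class of instances *$\delta$-separated* if each of its instances has a unique best arm and all nonzero gaps are at least $\delta\in(0,1]$. Call it *totally bounded* if it is totally bounded for the distance $\max_a\mathrm{TV}(\nu_a,\nu_a')$. Every class of Bernoulli instances is totally bounded, as is every class with uniformly Hölder densities. The class may tie the arms together in any way.

**Theorem 1.** *Let $\Theta$ be a totally bounded, $\delta$-separated class of two-armed instances. For every policy $\pi$, horizon $T$ and $\epsilon\in(0,1]$, there is a prior $\Pi$ on $\Theta$ such that*
$$\mathcal R^{\mathrm{TS}(\Pi)}(T,\theta)\le(1+\epsilon)\,\mathcal R^\pi(T,\theta)+\frac{10}{\delta}\ln\frac{13}{\epsilon}\qquad\text{for all }\theta\in\Theta.$$

Thus the Lai–Robbins term in (1) can be replaced by any achievable regret function, provided the prior is chosen accordingly. The additive term depends on neither $\pi$ nor $T$.

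Theorem 1 is a special case of Theorem 2, which treats $K$ arms and also gives a bound without separation. Behind both lies a Bayesian inequality, Proposition 1. After an explicit optimistic reweighting of the prior, two-armed Thompson Sampling has at most $1+\epsilon$ times the Bayes-optimal regret, plus a constant, at every horizon.

Section 2 fixes notation and Section 3 contains the analysis. Section 4 shows that the additive term has the right order and that Theorem 1, as stated, is false for three arms.

## 2 Preliminaries

- Every instance has a unique best arm, denoted $b(\theta)$. All priors are finitely supported.

- We let the horizon be part of the instance. Each $\theta$ carries an integer $T_\theta\le T$, which policies are not told, and $\mathcal R^\pi(\theta):=\mathcal R^\pi(T_\theta,\theta)$. The usual setting is $T_\theta\equiv T$.

- Let $H_t$ be the history of arms and rewards before round $t$, and $\ell_x(H_t)$ the likelihood of these rewards under the instance $x$. In round $t$, $\mathrm{TS}(\Pi)$ samples $\theta_t=x$ with probability proportional to $\Pi(x)\ell_x(H_t)\mathbf 1\{t\le T_x\}$ and draws $A_t=b(\theta_t)$. If all these weights vanish, it draws arm 1. When the round $t$ is clear, $N_a$ stands for its count $N_{a,t-1}$.

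- For a prior $Q$ and $M\ge0$, the *tilted prior* is
$$Q_M(x)\propto Q(x)\,e^{M\mu^*(x)}.$$

- A *family of duels* assigns to each unordered pair $\{a,b\}$ a possibly randomised policy that draws only $a$ and $b$. For $a\ne b(\theta)$, let $n_a$ be the number of draws of $a$ in the first $T_\theta$ rounds of the duel $\{a,b(\theta)\}$. Put
$$m_a(\theta)=\mathbb E_\theta[n_a],\qquad F(\theta)=\sum_{a\ne b(\theta)}\Delta_a(\theta)\,m_a(\theta).$$
For $K=2$ there is a single duel. It is an arbitrary policy, and $F$ is its regret.

- Given $\theta$, each arm $a$ has an independent i.i.d. sequence $X_{a,1},X_{a,2},\dots$ with law $\nu_a$. Any policy receives $X_{a,j}$ at its own $j$-th draw of $a$ (see [11, §4.6]). We run Thompson Sampling and all the duels for $T$ rounds on these same sequences. The internal randomness of the duels is an independent variable $U$, and $\mathcal G_t=\sigma(H_t,U)$.

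- We use Hoeffding's lemma: $\mathbb E e^{s(X-\mathbb EX)}\le e^{s^2/8}$ for $X\in[0,1]$ and $s\in\mathbb R$. We also use Ville's inequality: a nonnegative supermartingale started at 1 reaches level $c$ with probability at most $1/c$.

## 3 Finite Time Analysis

### 3.1 Sketch of Analysis

The proof of (1) separates the rounds in which the optimal arm is under-estimated from the others. It bounds both contributions through the tails of Beta distributions. We keep this separation. But our prior depends on an arbitrary competitor, so we know nothing about its posterior tails.

Instead we draw the true instance from a prior $Q$, run $\mathrm{TS}(Q_M)$, and exchange the true instance with the sampled one. Without the tilt, these two are exchangeable given the past. This fact underlies [14]. It is also used in [16], where the two draws are ordered by the value of their best arm. With the tilt, the exchange introduces an explicit factor, which we use in two ways.

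- When the sample is pessimistic, the factor is small. These rounds cost a small fraction of the regret of Thompson Sampling itself.
- Suppose the sample is optimistic about an arm that Thompson Sampling has already drawn noticeably more often than the duel. After the exchange this arm is the best one, so the duel has made a mistake, and the extra rewards are atypically low. These rounds cost a small fraction of the regret of the duels.

Favouring parameters with a high optimal value goes back to Kumar and Becker [8], and appears in Zhang's Feel-Good Thompson Sampling [20]. Here the bias is applied once, to the prior, and does not grow with time.

**Proposition 1.** *Let $Q$ be a prior, let $\theta\sim Q$, and fix a family of duels.*

*(i) Suppose that the support of $Q$ is $\delta$-separated. For $\epsilon\in(0,1]$ and $M=\frac2\delta\ln\frac{13}\epsilon$,*
$$\mathbb E\big[\mathcal R^{\mathrm{TS}(Q_M)}(\theta)\big]\le(1+\epsilon)\,\mathbb E[F(\theta)]+\frac{39(K-1)}{4\delta}\ln\frac{13}{\epsilon}.$$

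*(ii) Without separation, $\mathrm{TS}(Q)$ satisfies*
$$\mathbb E\sum_{a\ne b(\theta)}N_{a,T_\theta}\le2\,\mathbb E\sum_{a\neq b(\theta)}m_a(\theta).$$

**Remark 1.** The arms may be arbitrarily dependent under $Q$. When $T_\theta\equiv T$, the policy $\mathrm{TS}(Q_M)$ depends on neither $T$ nor the duels. For two arms, one policy therefore competes with the Bayes-optimal policies of all horizons. For two arms, part (ii) is the factor-two bound of [4].

A fixed point argument turns these averages into statements about every instance.

**Theorem 2.** *Let $\Theta$ be a totally bounded class of $K$-armed instances, and fix a family of duels.*

*(i) If $\Theta$ is $\delta$-separated, then for every $\epsilon\in(0,1]$ there is a prior $\Pi$ on $\Theta$ such that*
$$\mathcal R^{\mathrm{TS}(\Pi)}(\theta)\le(1+\epsilon)F(\theta)+\frac{10(K-1)}{\delta}\ln\frac{13}{\epsilon}\qquad\text{for all }\theta\in\Theta.$$

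*(ii) Without separation, for every $\gamma>0$ there is a prior on $\Theta$ under which Thompson Sampling satisfies*
$$\sum_{a\ne b(\theta)}\mathbb E_\theta[N_{a,T_\theta}]\le2\sum_{a\ne b(\theta)}m_a(\theta)+\gamma\qquad\text{for all }\theta\in\Theta.$$
*For $K=2$ and the duel $\pi$, this gives $\mathcal R^{\mathrm{TS}}(\theta)\le2\mathcal R^\pi(\theta)+\gamma$.*

**Remark 2.** We may take a class that contains each reward vector with each of the horizons $1,\dots,T$. A single Thompson Sampling policy, whose prior also covers the horizon, then satisfies the bound at all times up to $T$ at once.

In the next two corollaries $T_\theta\equiv T$. The first removes the separation assumption asymptotically.

**Corollary 1.** *Let $\Theta$ be a countable union of totally bounded classes. For each $T$ fix a family of duels, with associated function $F_T$. Let $\omega_T\to\infty$, however slowly. There are $\epsilon_T\to0$ and priors $\Pi_T$ on $\Theta$ such that, for every $\theta\in\Theta$ and all sufficiently large $T$,*
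$$\mathcal R^{\mathrm{TS}(\Pi_T)}(T,\theta)\le(1+\epsilon_T)F_T(\theta)+\omega_T.$$

For Bernoulli rewards, using KL-UCB [3] in every duel gives back the Lai–Robbins rate for $K$ arms. Every other choice of duels gives another guarantee.

The second corollary covers $K$-armed competitors whose guarantee has the usual arm-by-arm form.

**Corollary 2.** *Let $\mathcal D$ be a set of laws on $[0,1]$ containing the point mass $\nu^0$ at 0. Suppose that a $K$-armed policy satisfies*
$$\mathbb E_\theta[N_{a,T}]\le g_{a,b}(\nu_a,\nu_b)$$
*for every $\theta\in\mathcal D^K$ with unique best arm $b$ and every $a\ne b$, where $g_{a,b}(\nu^0,\nu_b)\le g_{a,b}(\nu_a,\nu_b)$. Let $\Theta\subset\mathcal D^K$ be totally bounded and $\delta$-separated, and let $\epsilon\in(0,1]$. Then there is a prior $\Pi$ on $\Theta$ such that, for all $\theta\in\Theta$ and $b=b(\theta)$,*
$$\mathcal R^{\mathrm{TS}(\Pi)}(T,\theta)\le(1+\epsilon)^2\sum_{a\ne b}\Delta_a(\theta)\,g_{a,b}(\nu_a,\nu_b)+O\Big(\frac K{\delta^2}\ln\frac K{\epsilon\delta}\Big),$$
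*where the implied constant is absolute.*

### 3.2 Proof of Theorem 2

We first prove (i).

**Step 1: Reduction to a finite class.** Let $\theta,\theta'$ have the same best arm and horizon, and be at distance at most $\rho$. Under any policy, the laws of the two trajectories are within $T\rho$ in total variation. The gaps differ by at most $2\rho$. Hence the two regrets differ by at most $T^2\rho+2T\rho\le3T^2\rho$.

This applies to each duel as well. So, for every policy $\pi$, the quantity $\mathcal R^\pi-(1+\epsilon)F$ changes by at most $6KT^2\rho$ between $\theta$ and $\theta'$.

Partition $\Theta$ according to best arm and horizon. Take a finite $\rho$-net inside each part, with $6KT^2\rho\le1/4$, and let $\Theta_0$ be the union of these nets.

**Step 2: A fixed point.** For $Q$ with full support on $\Theta_0$, set
$$z_x(Q)=\mathcal R^{\mathrm{TS}(Q_M)}(x)-(1+\epsilon)F(x),\qquad x\in\Theta_0.$$
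These functions are bounded. On every history of positive likelihood under $x$, and up to round $T_x$, the action probabilities are continuous in $Q$. By dominated convergence, $z_x$ is continuous. Proposition 1(i) states that
$$\sum_xQ(x)z_x(Q)\le c:=\frac{39(K-1)}{4\delta}\ln\frac{13}\epsilon.$$

For $\beta>0$ consider the map
$$\Psi(Q)(x)=\frac{e^{\beta z_x(Q)}}{W(Q)},\qquad W(Q)=\sum_ye^{\beta z_y(Q)},$$
which is of the kind used to construct logit equilibria [12]. Since $z$ is bounded, all coordinates of $\Psi$ are at least some $q>0$. So $\Psi$ maps the nonempty compact convex set $\{Q:\min_xQ(x)\ge q\}$ continuously into itself. By Brouwer's theorem it has a fixed point $Q$.

At this point $\beta z_x=\ln W+\ln Q(x)$ for every $x$. Averaging under $Q$ gives $\ln W\le\beta c+\ln|\Theta_0|$. Therefore
$$\max_xz_x(Q)\le\frac{\ln W}\beta\le c+\frac{\ln|\Theta_0|}{\beta}.$$

**Conclusion.** Choose $\beta$ so that the last term is at most $1/4$, and let $\Pi=Q_M$. By Step 1,
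$$\mathcal R^{\mathrm{TS}(\Pi)}-(1+\epsilon)F\le c+\tfrac12\quad\text{on }\Theta.$$
Since $\frac{K-1}{4\delta}\ln\frac{13}\epsilon>\frac12$, this proves (i).

For (ii), take $M=0$, and let $z_x(Q)$ be the expected number of mistakes under $x$ minus $2\sum_{a\neq b(x)} m_a(x)$. The perturbation bound of Step 1 still holds, and Proposition 1(ii) gives $c=0$. Choose $\rho$ and $\beta$ so that each of the two errors is at most $\gamma/2$. ∎

**Proof of Corollary 1.** Let $\Theta_j$ consist of the instances in the first $j$ classes whose nonzero gaps are all at least $1/j$. These classes increase to $\Theta$. For large $T$, let $j(T)$ be the largest $j$ with $10(K-1)j\ln(13j)\le\omega_T$. Then $j(T)\to\infty$. Apply Theorem 2(i) to $\Theta_{j(T)}$ with $\epsilon=\delta=1/j(T)$. ∎

**Proof of Corollary 2.** Let $\pi$ be the given policy and $n=\lceil2\delta^{-2}\ln(K/(\epsilon\delta))\rceil$. The duel $\{a,b\}$ first draws each of its two arms $n$ times, and calls the one with the larger total the leader. It then starts $\pi$ and carries out its requests for $a$ and $b$. When $\pi$ requests another arm, the duel reports a reward of 0 to $\pi$, draws the leader, and discards the result.

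Let $b=b(\theta)$ and $G=\sum_{a\neq b}\Delta_ag_{a,b}(\nu_a,\nu_b)$. By Hoeffding's inequality, the leader is $a$ with probability at most $e^{-n\delta^2/2}\le\epsilon\delta/K$. Whatever the leader, $\pi$ faces the instance in which all arms other than $a,b$ have law $\nu^0$. Thus
$$m_a(\theta)\le n+g_{a,b}(\nu_a,\nu_b)+\frac{\epsilon\delta}K\sum_{a'\ne a,b}g_{a',b}(\nu^0,\nu_b)\le n+g_{a,b}(\nu_a,\nu_b)+\frac{\epsilon G}K.$$
So $F\le Kn+(1+\epsilon)G$, and Theorem 2(i) applies. ∎

### 3.3 Proof of Proposition 1

Draw $\theta\sim Q$ and run $\mathrm{TS}(Q_M)$.

**Step 1: Exchanging the instance and the sample.**

**Lemma 1.** *Let $M\ge0$. For $x,y$ in the support of $Q$, let $f_t(x,y)\ge0$ be $\mathcal G_t$-measurable. Then*
$$\mathbb E\sum_{t\le T_\theta}f_t(\theta,\theta_t)=\mathbb E\sum_{t\le T_\theta}e^{M(\mu^*(\theta)-\mu^*(\theta_t))}f_t(\theta_t,\theta).$$

*Proof.* Put $q_t(x)=Q(x)\ell_x(H_t)\mathbf 1\{t\le T_x\}$. Given the history, the probabilities of the past actions do not depend on the true instance. Moreover, $U$ is independent of $(\theta,H_t,\theta_t)$. Bayes' rule therefore gives
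$$\mathbb P(\theta=x,\ \theta_t=y,\ t\le T_\theta\mid\mathcal G_t)=c_t\,q_t(x)\,q_t(y)\,e^{M\mu^*(y)},$$
where $c_t$ does not depend on $x,y$. Multiply by $f_t(x,y)$, sum over $x$ and $y$, and interchange the names of the two variables. Then take expectations and sum over $t$. ∎

Steps 2 to 6 prove part (i). Put $\eta=\epsilon/13$, so that $e^{-M\delta/2}=\eta$. The function $u\mapsto ue^{-Mu/2}$ decreases for $u\ge2/M$, and $2/M\le\delta$. Hence
$$ue^{-Mu/2}\le\eta\delta\qquad\text{for all }u\ge\delta.\tag{2}$$
Write $\bar{\mathcal R}=\mathbb E[\mathcal R^{\mathrm{TS}(Q_M)}(\theta)]$ and $\bar F=\mathbb E[F(\theta)]$.

**Step 2: Decomposition.** Let $J_{a,b}(i)$ be the number of draws of $a$ that the duel $\{a,b\}$ makes before its $i$-th draw of $b$. Set $J_{a,b}(i)=\infty$ if that draw does not occur. When it occurs, it does so in round $i+J_{a,b}(i)$. By construction,
$$\{J_{a,b}(i)=j\}\ \text{ is determined by }\ U,\ \ X_{a,1},\dots,X_{a,j},\ \ X_{b,1},\dots,X_{b,i-1}.\tag{3}$$

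Consider a round $t$, an instance $x$ with best arm $b$, and an arm $a\ne b$. Put
$$\Delta=\Delta_a(x),\qquad k=\lceil4M/\Delta\rceil,\qquad J=J_{a,b}(N_b+1).$$
Let $S_t(x,a)$ be the event that
$$N_a\ge J+k\qquad\text{and}\qquad\frac1{N_a-J}\sum_{l=J+1}^{N_a}X_{a,l}\le\mu_a(x)+\frac\Delta4.$$
On this event Thompson Sampling has drawn $a$ at least $k$ more times than the duel had at the corresponding stage, and the extra rewards are not unusually high for $x$. By (3), $S_t(x,a)\in\mathcal G_t$.

Let $P_t$ be the event that the sample is pessimistic:
$$P_t=\big\{\mu^*(\theta_t)\le\mu^*(\theta)-\Delta_{A_t}(\theta)/2\big\}.$$
With all sums taken over the rounds $t\le T_\theta$ in which $A_t\neq b(\theta)$,
$$\bar{\mathcal R}\le\underbrace{\mathbb E\sum_t\Delta_{A_t}(\theta)\mathbf 1_{P_t}}_{A}+\underbrace{\mathbb E\sum_t\Delta_{A_t}(\theta)\mathbf 1_{S_t(\theta,A_t)^c}}_{B}+\underbrace{\mathbb E\sum_t\Delta_{A_t}(\theta)\mathbf 1_{P_t^c\cap S_t(\theta,A_t)}}_{C}.\tag{4}$$

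**Step 3: Bounding term A.** Apply Lemma 1. The exchanged summand vanishes if $b(\theta_t)=b(\theta)$. Otherwise, with $\Delta=\Delta_{b(\theta)}(\theta_t)\ge\delta$, it equals
$$\Delta\,e^{M(\mu^*(\theta)-\mu^*(\theta_t))}\,\mathbf 1\{\mu^*(\theta)\le\mu^*(\theta_t)-\Delta/2\}.$$
By (2), this is at most $\Delta e^{-M\Delta/2}\le\eta\delta\le\eta\Delta_{A_t}(\theta)$. Hence
$$A\le\eta\bar{\mathcal R}.\tag{5}$$

**Step 4: Bounding term B.** We use the following lemma, proved in Section 3.4.

**Lemma 2.** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$, adapted to a filtration $(\mathcal F_j)$, with $X_{j+1}$ independent of $\mathcal F_j$. Let $\tau$ be a bounded stopping time, $\Delta\in(0,1]$, and $k\ge1$ an integer. Call an index $j\ge\tau+k$ high if the average of $X_{J+1},\dots,X_j$ exceeds $\mu+\Delta/4$ for some $J\in\{0,\dots,\tau\}$. The expected number of high indices is at most*
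$$\big(18\Delta^{-2}+9\,\mathbb E\tau\big)\,e^{-k\Delta^2/8}.$$

Condition on $\theta$. Fix $a\ne b=b(\theta)$, and let $\Delta=\Delta_a(\theta)$ and $k=\lceil4M/\Delta\rceil$. Distinct rounds with $A_t=a$ have distinct values of $N_a$. So at most $n_a+k$ of them have $N_a<n_a+k$.

Now consider a round $t\le T_\theta$ with $N_a\ge n_a+k$. In its first $T_\theta$ rounds, the duel draws $b$ exactly $T_\theta-n_a$ times, and
$$T_\theta-n_a\ge t-N_a\ge N_b+1.$$
It follows that $J_{a,b}(N_b+1)\le n_a$, so the first condition in $S_t(\theta,a)$ holds. If $S_t(\theta,a)$ fails, then $N_a$ is a high index for the sequence $(X_{a,l})$ and $\tau=n_a$.

The variable $n_a$ is a bounded stopping time for the filtration $\mathcal F_j$ generated by $U$, all rewards of $b$, and $X_{a,1},\dots,X_{a,j}$. Indeed, these determine whether the duel requests a $(j+1)$-th draw of $a$ by round $T_\theta$. Also $e^{-k\Delta^2/8}\le e^{-M\Delta/2}\le\eta$. By Lemma 2, arm $a$ contributes at most
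$$\Delta\big(m_a(\theta)+k\big)+\eta\Big(\frac{18}\Delta+9\Delta\,m_a(\theta)\Big).$$
Since $\Delta k\le4M+1$, summing over $a$ and averaging over $\theta$ gives
$$B\le(1+9\eta)\bar F+(K-1)\Big(4M+1+\frac{18\eta}\delta\Big).\tag{6}$$

**Step 5: Bounding term C.** The next lemma is also proved in Section 3.4.

**Lemma 3.** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$, and let $M>0$. Put $d_n=\mu-\frac1n\sum_{l\le n}X_l$ and*
$$Z=\sup\{d_n:\ n\ge1,\ nd_n\ge M\},$$
*with $\sup\varnothing=0$. Then $\mathbb E e^{MZ}\le2$.*

Apply Lemma 1 to term $C$, and consider a round in which the exchanged summand is nonzero. The two arms have now traded roles: $a=b(\theta)$ is the true best arm, and $b=b(\theta_t)=A_t\neq a$ is the arm drawn. With $\Delta=\Delta_a(\theta_t)\ge\delta$, the summand is
$$\Delta\,e^{M(\mu^*(\theta)-\mu^*(\theta_t))}.$$
Moreover, $S_t(\theta_t,a)$ holds and $\mu^*(\theta)>\mu^*(\theta_t)-\Delta/2$.

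Let $i=N_b+1$, $J=J_{a,b}(i)$ and $n=N_a-J$, so that $n\ge4M/\Delta$. Put
$$d=\mu_a(\theta)-\frac1n\sum_{l=1}^nX_{a,J+l}.$$
We have $\mu_a(\theta)=\mu^*(\theta)$ and $\mu_a(\theta_t)=\mu^*(\theta_t)-\Delta$. The event $S_t(\theta_t,a)$ thus gives
$$d\ge\mu^*(\theta)-\mu^*(\theta_t)+\frac{3\Delta}4>\frac\Delta4.$$
In particular $nd\ge M$. Let $Z_{b,i}$ be the variable of Lemma 3 for the sequence $(X_{a,J_{a,b}(i)+l})_{l\ge1}$. Then $d\le Z_{b,i}$, and by (2) the summand is at most
$$\Delta\,e^{-3M\Delta/4}\,e^{Md}\le\eta\delta\,e^{MZ_{b,i}}.$$

Each pair $(b,i)$ arises in at most one round, namely that of the $i$-th draw of $b$ by Thompson Sampling. Furthermore, $i+J\le N_b+1+N_a\le t\le T_\theta$. Therefore, still writing $a=b(\theta)$,
$$C\le\eta\delta\;\mathbb E\sum_{b\ne a}\sum_{i\ge1}\mathbf 1\{i+J_{a,b}(i)\le T_\theta\}\,e^{MZ_{b,i}}.$$

By (3), given $\theta$ and $\{J_{a,b}(i)=j\}$, the rewards $X_{a,j+1},X_{a,j+2},\dots$ are i.i.d. with mean $\mu_a(\theta)$. Lemma 3 bounds the conditional expectation of $e^{MZ_{b,i}}$ by 2. The sum of the indicators over $i$ is $n_b$, the number of draws of the suboptimal arm $b$ in the duel. Since $\delta\le\Delta_b(\theta)$,
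$$C\le2\eta\bar F.\tag{7}$$

**Step 6: Conclusion of part (i).** Let $L=\ln(13/\epsilon)$. Then $4M=8L/\delta$, and $1+18\eta/\delta\le31/(13\delta)\le L/\delta$. Combining (4)–(7),
$$(1-\eta)\bar{\mathcal R}\le(1+11\eta)\bar F+\frac{9(K-1)L}{\delta}.$$
As $\eta\le1/13$, we have $\frac{1+11\eta}{1-\eta}\le1+13\eta=1+\epsilon$ and $\frac9{1-\eta}\le\frac{39}4$. This proves (i).

**Step 7: Part (ii).** Take $M=0$ and fix two arms $a\ne b$. By round $N_a+N_b+1\le t$, the duel $\{a,b\}$ has made its $(N_a+1)$-th draw of $a$ or its $(N_b+1)$-th draw of $b$. Let $E_t$ be the event that the former comes first. Until that moment the duel reads only rewards recorded in $H_t$, so $E_t\in\mathcal G_t$.

Split according to $E_t$, and apply Lemma 1 on its complement:
$$\begin{aligned}\mathbb E\sum_{t\le T_\theta}\mathbf 1\{b(\theta)=b,A_t=a\}={}&\mathbb E\sum_{t\le T_\theta}\mathbf 1\{b(\theta)=b,A_t=a,E_t\}\\&+\mathbb E\sum_{t\le T_\theta}\mathbf 1\{b(\theta)=a,A_t=b,E_t^c\}.\end{aligned}$$
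Each round counted in the first sum on the right corresponds to a distinct draw of $a$ made by the duel by round $T_\theta$. That sum is therefore at most $n_a$ when $b(\theta)=b$, and zero otherwise. Likewise the second sum is at most $n_b$ when $b(\theta)=a$, and zero otherwise. Summing over ordered pairs $(a,b)$ proves (ii). ∎

### 3.4 Proof of Lemmas 2 and 3

**Proof of Lemma 2.** Let $\xi_l=X_l-\mu-\Delta/4$. Hoeffding's lemma gives
$$\mathbb Ee^{\Delta\xi_l}\le e^{-\Delta^2/8},\qquad\mathbb Ee^{2\Delta\xi_l}\le1.$$
Put $Y_j=\max_{0\le J\le j}\sum_{l=J+1}^j\xi_l$, so that $Y_0=0$ and $Y_{j+1}=\max(0,Y_j+\xi_{j+1})$.

The function $\phi(y)=e^{2\Delta y}-2\Delta y$ attains its minimum on $\mathbb R$ at 0. Hence
$$\mathbb E[\phi(Y_{j+1})\mid\mathcal F_j]\le\mathbb E[\phi(Y_j+\xi_{j+1})\mid\mathcal F_j]\le\phi(Y_j)+\Delta^2/2.$$
By optional stopping, $\mathbb E\phi(Y_\tau)\le1+\Delta^2\mathbb E\tau/2$. For $y\ge0$ we have $e^{\Delta y}\le e^{2\Delta y}\le2\phi(y)$, and so
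$$\mathbb Ee^{\Delta Y_\tau}\le2+\Delta^2\,\mathbb E\tau.$$

If $\tau+n$ is high, then $Y_\tau+\xi_{\tau+1}+\dots+\xi_{\tau+n}>0$. The increments after $\tau$ are i.i.d. and independent of $\mathcal F_\tau$. By Markov's inequality, this event has probability at most $(2+\Delta^2\mathbb E\tau)e^{-n\Delta^2/8}$. Sum over $n\ge k$ and use
$$(1-e^{-\Delta^2/8})^{-1}\le1+8\Delta^{-2}\le9\Delta^{-2}.\qquad∎$$

**Proof of Lemma 3.** Fix $x>0$. By Hoeffding's lemma with $s=-4x$, the process $\exp(4x\,nd_n-2nx^2)$ is a supermartingale started at 1. If $Z>x$, some $n$ satisfies $d_n>x$ and $nd_n\ge M$. For this $n$,
$$4x\,nd_n-2nx^2\ge2x\,nd_n\ge2Mx.$$
Ville's inequality gives $\mathbb P(Z>x)\le e^{-2Mx}$. Therefore
$$\mathbb Ee^{MZ}=1+\int_0^\infty Me^{Mx}\,\mathbb P(Z>x)\,dx\le2.\qquad∎$$

## 4 Sharpness

In this section $T_\theta\equiv T$. For $\delta\in(0,1/4]$, consider the two Bernoulli instances $\theta^-$ and $\theta^+$ with means $(\frac12,\frac12-\delta)$ and $(\frac12,\frac12+\delta)$. Put
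$$r=\frac{1+2\delta}{1-2\delta}\le3,\qquad\kappa=\mathrm{kl}(\tfrac12-\delta,\tfrac12+\delta)=2\delta\ln r.$$
Since $4\delta\le\ln r\le4\delta/(1-4\delta^2)$, we have $8\delta^2\le\kappa\le32\delta^2/3$.

**Proposition 2.** *(i) Let $\epsilon<e^{-7}$ and $T\ge\delta^{-2}e^{4+2/\epsilon}$. There is a policy $\pi$ such that no prior $\Pi$ on $\{\theta^-,\theta^+\}$ satisfies, on both instances,*
$$\mathcal R^{\mathrm{TS}(\Pi)}\le(1+\epsilon)\mathcal R^\pi+\frac{\ln(1/\epsilon)-7}{11\delta}.\tag{8}$$

*(ii) There is a $\frac14$-separated class of two three-armed instances on which some policy has regret at most $\frac12$ at all horizons. Under every prior on this class, Thompson Sampling has regret $\Omega(\ln T)$ on one of the two instances, uniformly in the prior.*

*Proof.* **Step 1: Two relations.** Let $m^\pm$ be the expected numbers of mistakes of $\mathrm{TS}(\Pi)$ under $\theta^\pm$. If $\Pi$ is a point mass, one of them equals $T$. Otherwise put $w=\Pi(\theta^+)/\Pi(\theta^-)$ and $u=\kappa m^->0$. We claim that
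$$w=\frac{m^-}{m^+},\qquad e^u-1\ge\min(w,1)\,\delta^2T.\tag{9}$$
The first relation is Lemma 1 with $M=0$ and $f_t(x,y)=\mathbf 1\{x=\theta^-,y=\theta^+\}$.

For the second, work under $\theta^-$. Let $O_t$ be the posterior odds of $\theta^+$ after $t$ rounds. Put $V_t=\sqrt{O_t/\max(w,1)}$ and $v_t=\mathbb EV_t$. In round $t+1$, arm 2 is drawn with probability
$$\frac{O_t}{1+O_t}\ge\frac{V_t^2}{(1+V_t)^2}.$$
Such a draw multiplies $V_t$ by a factor of mean $\sqrt{1-4\delta^2}\le1-2\delta^2$. A draw of arm 1 leaves $V_t$ unchanged. In particular $v_t\le v_0\le1$.

The function $y^3/(1+y)^2$ is convex on $[0,\infty)$, so
$$v_{t+1}\le v_t-\frac{2\delta^2v_t^3}{(1+v_t)^2}\le v_t\Big(1-\frac{\delta^2v_t^2}2\Big).$$
Hence $v_{t+1}^{-2}\ge v_t^{-2}+\delta^2$, and $v_0^2/v_T^2\ge1+\min(w,1)\delta^2T$. Each draw of arm 2 lowers $\ln O_t$ by $\kappa$ in expectation. By Jensen's inequality,
$$u=2\ln v_0-2\,\mathbb E\ln V_T\ge\ln(v_0^2/v_T^2).$$
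This proves (9).

**Step 2: Part (i).** Let $h=\lceil1/(\epsilon\ln r)\rceil$ and $x=h\ln r$, so that $1/\epsilon\le x\le1/\epsilon+2$ and $\delta^2T\ge e^{2x}$. Let $\pi$ draw arm 2 until its failures outnumber its successes by $h$, and arm 1 afterwards.

Under $\theta^-$, this policy makes at most $h/(2\delta)=x/\kappa$ mistakes in expectation. Under $\theta^+$, it switches with probability at most $r^{-h}=e^{-x}$, so it makes at most $Te^{-x}$ mistakes in expectation.

Suppose that (8) holds on both instances. Since $\epsilon x\le2$, $\kappa\le11\delta^2$ and $\delta^2T\ge e^{2x}$,
$$m^+\le3Te^{-x},\qquad\kappa m^-\le x+\ln(1/\epsilon)-5.\tag{10}$$
Both $m^\pm$ are then less than $T$, so (9) applies. As $e^u<e^{2x}\le\delta^2T$, it forces $w<1$. Consequently
$$e^u-1\ge\frac{u\,\delta^2T}{\kappa\,m^+}\ge\frac{u\,e^x}{32}.$$
Using $e^u-1\le ue^u$, we get $u\ge x-\ln32\ge x/2$. Substituting this back gives $e^u\ge xe^x/64$. Thus
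$$u\ge x+\ln(1/\epsilon)-\ln64,$$
which contradicts (10) because $\ln64<5$.

**Step 3: Part (ii).** We use a revealing action, as in [15]. Take $\delta=1/4$ and add a third arm that always pays 0 under $\theta^-$ and always pays $1/4$ under $\theta^+$. One draw of this arm identifies the instance and costs $1/2$.

The third arm is never best, so Thompson Sampling never draws it and Step 1 still applies. Let $m=\max(m^-,m^+)$. If $\Pi$ is a point mass, then $m=T$. If $w\ge1$, then (9) gives $e^{\kappa m}\ge\delta^2T$. If $w<1$, then (9) and $e^u-1\le ue^u$ give $\kappa m^+e^u\ge\delta^2T$. In every case
$$m\ge\frac{\ln(\delta^2T)}{2\kappa}.\qquad∎$$

## 5 Discussion

For two arms, every trade-off between instances that some policy achieves is also achieved by Thompson Sampling with a prior on the model itself. The loss is a factor $1+\epsilon$ and an additive constant of optimal order. The Lai–Robbins rate is one such trade-off. For more arms, the same holds for every guarantee that is a sum of two-armed guarantees. The proof uses no property of the posterior beyond Bayes' rule, and no concentration of the rewards beyond Hoeffding's lemma.

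The prior in Theorem 2 depends on the competitor, in general makes the arms dependent, and comes from a fixed point. We give no efficient way to compute it, and the theorem does not replace analyses of fixed priors such as [6]. The prior in Proposition 1, by contrast, is explicit.

With three or more arms, a competitor can draw one arm in order to learn how two others compare. Proposition 2(ii) shows that Thompson Sampling cannot always follow it. That example uses an arm which is never optimal. We leave open whether Thompson Sampling is asymptotically complete on the class of all Bernoulli instances when $K\ge3$.
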